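# The Spectral Radius of the Induced Graphs of Quantum Consensus: Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete time quantum consensus on $N$ qudits splits into classical consensus problems on induced graphs, which are indexed by the partitions of $N$. Its rate is governed by the spectral gap and the spectral radius of their Laplacians. The gap is known from Aldous' spectral gap theorem. Jafarizadeh determined the radius of the whole network for $N\le d^2+1$ and for complete graphs. This paper treats networks of every size and topology.

Let $W$ be the total edge weight and $w_{\max}$ the largest edge weight. Let $C_K$ be the least constant such that the induced graph of every partition $n$ with at most $K$ parts has Laplacian spectral radius at most $W+C_K(N-n_1)w_{\max}$. We prove that $K-1\le C_K\le K$ for all $K\ge2$, and that $C_K=K-1$ for $K\ge100$. The equality $C_2=1$ is the recent token graph theorem of Bakshi, Basu, Kothari and Li.

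For the whole network, we show that two disjoint cliques give the largest excess of the radius over $W$ when $d^2\le N\le2d^2$, and that disjoint cliques need not be extremal for larger $N$. When the weights are swap probabilities, so that $W\le1$, the optimal convergence rate is obtained for every $N>d^2$.

## 1 Introduction

In distributed consensus, the agents of a network reach agreement through local exchanges, and choosing the fastest exchange weights is an eigenvalue optimization problem [1]. In the quantum version, neighbouring qudits are swapped at random until the joint state is invariant under permutations [2, 3].

Jafarizadeh [4] studied the fastest discrete time protocol. He identified the components of the dynamics with Schreier graphs of $S_N$, called induced graphs. From the theorem of Caputo, Liggett and Richthammer [5], he deduced that all nontrivial induced graphs have the same spectral gap $\lambda_2$. He then showed that the largest Laplacian eigenvalue of the network is $2W$ for $N\le d^2$ and $2W-\lambda_2$ for $N=d^2+1$. In these two cases the optimization becomes a semidefinite program of order $N$. Larger networks were treated only for the complete graph.

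Since then, the largest eigenvalue has been studied mainly for partitions $(N-k,k)$, whose induced graphs are the token graphs. For an unweighted graph with $m$ edges, Apte, Parekh and Sud [6] conjectured the bound $m+k$. Lew [7] proved $m+4k-2$, and Bakshi, Basu, Kothari and Li [8] proved the conjecture. Brouwer's inequality, proved by Kothari and Tudose [9], is the corresponding sharp bound on Specht modules of hook shape.

Quantum consensus involves all partitions with up to $K=d^2$ parts, so $K=4$ already for qubits. For such partitions, the exact solution of the star graph [10] gives the bound $m+(K-1)N/2$. This grows with $N$ even when the number $k=N-n_1$ of tokens stays fixed.

The main result of this paper (Theorem 1) is a bound that is linear in the number of tokens. For every weighted graph and every partition $n$ with at most $K$ parts,
$$\lambda_{\max}(L_n)\le W+K(N-n_1)\,w_{\max}.$$
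For $K\ge100$ the coefficient $K$ improves to $K-1$, and for no $K$ can it be smaller than $K-1$. The exact coefficient for $3\le K\le99$ is left open. The upper bounds come from new inequalities on stars and do not use the induction of [8]. The lower bound comes from graphs whose edges are arranged on several scales.

We then turn to the whole network. If $W\le1$, a short argument from [5] shows that the program found in [4] for $N=d^2+1$ gives the optimum for all $N>d^2$ (Theorem 2). Without that constraint the spectral radius matters. Using [8], we determine its worst case for $d^2\le N\le2d^2$ (Theorem 3). The natural extension of that formula to $N>2d^2$ fails whenever $N$ is far enough from the multiples of $d^2$ (Theorem 4).

Section 2 collects the results that we quote, and Section 3 describes the model. Section 4 proves the main theorem. Section 5 treats the whole network, and Section 6 concludes.

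## 2 Preliminaries

### 2.1 Graphs and Laplacians

Let $\mathcal G$ be a graph on $\{1,\dots,N\}$ with edge weights $w_{uv}\ge0$, total weight $W$ and largest weight $w_{\max}$. Disconnected graphs are allowed, since they are limits of connected weighted graphs. The second smallest Laplacian eigenvalue of $\mathcal G$ is $\lambda_2(\mathcal G)$.

In any unitary representation of $S_N$, let $U_{uv}$ denote the action of the transposition $(u\,v)$, and put
$$L=\sum_{u<v}w_{uv}(I-U_{uv}).$$
For a unit vector $\psi$ we write $\langle X\rangle=\langle\psi,X\psi\rangle$. We also write $x_+=\max(x,0)$.

### 2.2 Permutation Modules & Specht Modules

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb C^K$. For a partition $n=(n_1,\dots,n_K)$ of $N$, with zero parts allowed, the permutation module $M^n\subseteq(\mathbb C^K)^{\otimes N}$ is spanned by the basis tensors with $n_a$ factors equal to $e_a$. The restriction $L_n$ of $L$ to $M^n$ is the Laplacian of the induced graph of $n$.

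We use the following standard facts [11, 12].

- The Specht module $S^\mu$ occurs in $M^n$ exactly when $\mu\unrhd n$. Hence it occurs in $(\mathbb C^K)^{\otimes N}$ exactly when $\mu$ has at most $K$ parts.
- For the conjugate partition, $S^{\mu'}\cong S^\mu\otimes\mathrm{sgn}$.
- The sum of all transpositions acts on $S^\mu$ as the scalar $\mathrm{ct}(\mu)=\sum_a\binom{\mu_a}2-\sum_a(a-1)\mu_a$, which increases in the dominance order.

Define
$$\eta(\mu)=\max_{\psi\in S^\mu,\ \|\psi\|=1}\ \sum_{u<v}\bigl(-\langle U_{uv}\rangle\bigr)_+ .$$
This is the least constant such that $L\preceq (W+\eta(\mu)w_{\max})I$ on $S^\mu$ for all weighted graphs, and an unweighted graph attains it. Since $x_+=(-x)_++x$, the last two facts give
$$\eta(\mu')=\eta(\mu)+\mathrm{ct}(\mu).\tag{1}$$

### 2.3 Known Spectral Bounds

**Spectral gap [5].** On every $S^\mu$ with $\mu\ne(N)$, the least eigenvalue of $L$ is at least $\lambda_2(\mathcal G)$. Equality holds for $\mu=(N-1,1)$.

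**Star bound.** For a vertex $v$ and a set $R$ of other vertices,
$$\sum_{u\in R}U_{uv}\succeq-(K-1)I\qquad\text{on }(\mathbb C^K)^{\otimes N}.\tag{2}$$
The left side is a Jucys–Murphy element, so its eigenvalues are contents of cells of diagrams with at most $K$ rows [12]. See [13] for qubits and [10] for qudits.

**Token graphs [8, Theorem 3.1].** Let $\mathcal G$ be unweighted with $m$ edges. For $k$-element sets of vertices, write $X\sim X'$ if their symmetric difference is an edge. Then, for every real function $f$ and either sign,
$$\sum_{\{X,X'\}:\,X\sim X'}\bigl(f(X)\pm f(X')\bigr)^2\le(m+k)\sum_Xf(X)^2.\tag{3}$$

## 3 Discrete Time Quantum Consensus

The density matrix of a network of $N$ qudits, with $d\ge2$, evolves according to
$$\rho(t+1)=(1-W)\rho(t)+\sum_{u<v}w_{uv}\,U_{uv}\,\rho(t)\,U_{uv}.\tag{4}$$
If $W\le1$, this is the channel that swaps $u$ and $v$ with probability $w_{uv}$.

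Following [4], expand $\rho$ in tensor products of generalized Gell-Mann matrices. The coefficients form a vector in $(\mathbb C^D)^{\otimes N}$, where $D=d^2$. The update (4) multiplies this vector by $I-L_Q$, where $L_Q$ is the operator $L$ on that space. The matrix $L_Q$ is block diagonal, and its blocks are the Laplacians $L_n$ of the partitions with at most $D$ parts.

The convergence rate is measured by the Second Largest Eigenvalue Modulus (SLEM). This is the spectral radius of $I-L_Q$ on the orthogonal complement of the permutation invariant tensors.

The reduced states of sets of $k$ qudits involve only products with at least $N-k$ identity factors. Their evolution is therefore governed by the blocks with $N-n_1\le k$.

## 4 Spectrum of the Induced Graphs

**Theorem 1.** *For $K\ge2$, let $C_K$ be the least constant such that*
$$\lambda_{\max}(L_n)\le W+C_K\,(N-n_1)\,w_{\max}$$
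*for every $N$, every graph on $N$ vertices with nonnegative weights, and every partition $n$ of $N$ with at most $K$ parts. Then $K-1\le C_K\le K$. If $K\ge100$, then $C_K=K-1$.*

The upper bounds are proved in Sections 4.1–4.4 and the lower bound in Section 4.5. Throughout, we work in $(\mathbb C^K)^{\otimes N}$.

### 4.1 Local Filters

Call a vertex *empty* if it carries $e_1$. Otherwise it is *occupied* by a token with one of the colours $2,\dots,K$. Let $z_v$ be the projection onto the states in which $v$ is empty, and let $o_v=I-z_v$. Put
$$Z_{uv}=z_uz_v,\qquad H_{uv}=U_{uv}(z_uo_v+o_uz_v),$$
$$P_{uv}=\tfrac12o_uo_v(I+U_{uv}),\qquad A_{uv}=\tfrac12o_uo_v(I-U_{uv}).$$
Then $U_{uv}=Z_{uv}+H_{uv}+P_{uv}-A_{uv}$. We also need the operator
$$B_{uv}=U_{uv}+\tfrac32A_{uv}=Z_{uv}+H_{uv}+P_{uv}+\tfrac12A_{uv}.$$

We strengthen (2) by filtering the leaves of the star. Local filtering is a standard operation in entanglement theory [14].

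Fix $v$, a set $\mathcal N$ of other vertices, and numbers $\alpha_u\in[0,1]$ for $u\in\mathcal N$. Put
$$g_u=\alpha_uz_u+o_u,\qquad \Gamma_R=\prod_{u\in R}g_u\prod_{u\in\mathcal N\setminus R}(I-g_u^2)^{1/2}\quad(R\subseteq\mathcal N).$$
If $X_{uv}$ acts only on $u$ and $v$, and $x\in\mathcal N\setminus\{u\}$, then
$$\sum_R\Gamma_R^2=I,\qquad\sum_{R\ni u}\Gamma_RX_{uv}\Gamma_R=g_uX_{uv}g_u,\qquad\sum_{R\ni u,x}\Gamma_RX_{uv}\Gamma_R=g_x^2\,g_uX_{uv}g_u.\tag{5}$$
Multiplying (2) on both sides by $\Gamma_R$ and summing over $R$ gives
$$\sum_{u\in\mathcal N}g_uU_{uv}g_u\succeq-(K-1)I.\tag{6}$$

### 4.2 Star Inequalities Independent of $K$

Fix $v$, a set $R\not\ni v$, and weights $c_u\ge0$ for $u\in R$. The operator $T_u=U_{uv}z_uo_v$ moves a token from $v$ to the empty vertex $u$, and $H_{uv}=T_u+T_u^*$. With all sums taken over $R$, put
$$T=\sum c_uT_u,\quad\mathsf Z=\sum c_uz_u,\quad\mathsf O=\sum c_uo_u,\quad\mathsf P=\sum c_uP_{uv},\quad\mathsf A=\sum c_uA_{uv}.$$
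The last four operators commute with each other and with $o_v$, and $\mathsf P+\mathsf A=o_v\mathsf O$.

**Lemma 1.** *We have*
$$T^*T\preceq\mathsf Z\mathsf P+\sum c_u^2(z_uo_v+A_{uv}).\tag{7}$$
*If $\sum c_u=1$, then also*
$$T(I+\mathsf A)T^*\preceq z_v\mathsf Z\mathsf O+2\sum c_u^2\,o_uz_v.\tag{8}$$

*Proof.* For distinct $u,x\in R$, let $V_{ux}=U_{ux}z_uo_x$, which moves a token from $x$ to $u$. We use the fact that every partial isometry $V$ satisfies $V+V^*\preceq V^*V+VV^*$.

For (7), note that $T_u^*T_u=z_uo_v$, and that
$$T_x^*T_u=V_{ux}(P_{xv}-A_{xv})\qquad(u\ne x).$$
The operator $V_{ux}P_{xv}$ is a partial isometry with initial projection $z_uP_{xv}$, and its adjoint is $V_{xu}P_{uv}$. Hence
$$\sum_{u\ne x}c_uc_xV_{ux}P_{xv}\preceq\sum_{u\ne x}c_uc_xz_uP_{xv}=\mathsf Z\mathsf P.$$

Let $J_u$ remove the token at $u$ and store its colour in an auxiliary copy of $\mathbb C^K$, with $J_u=0$ when $u$ is empty. Then $J_u^*J_u=o_u$ and $J_u^*J_x=V_{ux}$. Also $A_{uv}V_{ux}=V_{ux}A_{xv}$. For $J=\sum c_uJ_uA_{uv}$ we therefore get
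$$0\preceq J^*J=\sum c_u^2A_{uv}+\sum_{u\ne x}c_uc_xV_{ux}A_{xv}.$$
The last two displays give (7).

For (8), the diagonal terms satisfy $T_u(I+\mathsf A)T_u^*\preceq2o_uz_v$, because $\mathsf A\preceq I$. Now let $u\ne x$. We have $T_uT_x^*=z_vV_{ux}$. The operator $T_uA_{yv}T_x^*$ vanishes for $y\in\{u,x\}$ and equals $z_vV_{ux}A_{xy}$ otherwise. Insert
$$I=(c_u+c_x)I+\sum_{y\ne u,x}c_y(z_y+o_y).$$
The off-diagonal terms then add up to
$$z_v\sum_{u\ne x}c_uc_xV_{ux}\Bigl(c_u+c_x+\sum_{y\ne u,x}c_yz_y\Bigr)+z_v\sum_{u,x,y\text{ distinct}}c_uc_xc_y\,V_{ux}(o_y+A_{xy}).$$
In the first sum we use $V_{ux}+V_{xu}\preceq z_uo_x+z_xo_u$.

In the second sum, fix a set of three vertices and add $V_{ux}(o_y+A_{xy})$ over its six orderings. The result is supported on the states in which exactly one of the three vertices is empty. Split this space according to the symmetry of the two colours.

- On the symmetric part, the operator is the adjacency matrix of a triangle, acting on the position of the empty vertex. Its largest eigenvalue is $2$.
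- On the antisymmetric part, it is twice the adjacency matrix of a signed triangle. The product of the signs is $-1$, because moving the empty vertex around the triangle exchanges the two tokens. The largest eigenvalue is again $2$.

The operator is thus at most the sum of $z_uo_xo_y$ over the six orderings. Altogether, the off-diagonal terms are at most $z_v\sum_{u\ne x}c_uc_xz_uo_x=z_v\mathsf Z\mathsf O$. ∎

**Lemma 2.** *For all filters $g_u$ as in Section 4.1,*
$$\sum_{u\in\mathcal N}g_uB_{uv}g_u\succeq-(2I-o_v).\tag{9}$$
*For all weights $c_u\ge0$ with $\sum c_u\alpha_u^2>0$,*
$$\sum_{u\in\mathcal N}c_u\,g_uB_{uv}g_u\succeq-\frac83\,\frac{\sum c_u^2}{\sum c_u\alpha_u^2}\,I.\tag{10}$$

*Proof.* For (9), it suffices by (5) to show that $\sum_{u\in R}B_{uv}+2I-o_v\succeq0$ for every $R$. Take all $c_u=1$, and restrict to the states with exactly $j$ empty vertices in $R\cup\{v\}$. The case $j=0$ is clear. For $j\ge1$, split the space according to whether $v$ is empty or occupied. The operator becomes
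$$\begin{pmatrix}(j+1)I&T\\T^*&I+\mathsf P+\frac12\mathsf A\end{pmatrix}.$$
By (7), $T^*T\preceq j(I+\mathsf P)+\mathsf A\preceq(j+1)(I+\mathsf P+\frac12\mathsf A)$. So the Schur complement is positive semidefinite.

For (10), we first prove that, for every $R$,
$$\Bigl(\sum_{u\in R}c_u\Bigr)\sum_{u\in R}c_uB_{uv}\succeq-\sum_{u\in R}c_u^2F_{uv},\qquad F_{uv}=z_uo_v+2o_uz_v+A_{uv}-H_{uv}.\tag{11}$$
By homogeneity we may assume $\sum_Rc_u=1$, so that $\mathsf Z+\mathsf O=I$. The vertex $u$ is empty before $T_u$ acts and occupied afterwards. Hence $\mathsf ZT_u+T_u\mathsf O=(1-c_u)T_u$, and
$$\mathsf ZT+T\mathsf O=T-\sum c_u^2T_u.$$

Let $Y=I+\mathsf A$. Expanding $X^*X\succeq0$ for $X=z_v\mathsf Z+T$ and for $X=Y^{1/2}T^*+Y^{-1/2}o_v\mathsf O$ gives
$$z_v\mathsf Z^2+\mathsf ZT+T^*\mathsf Z+T^*T\succeq0,\qquad TYT^*+T\mathsf O+\mathsf OT^*+o_v\mathsf O^2Y^{-1}\succeq0.$$
Since $0\preceq\mathsf A\preceq I$, we have $Y^{-1}\preceq I-\frac12\mathsf A$. Therefore
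$$o_v\mathsf O^2Y^{-1}\preceq\mathsf O\mathsf P+(\mathsf O-\tfrac12\mathsf O^2)\mathsf A\preceq\mathsf O\mathsf P+\tfrac12\mathsf A.$$
Adding the two expanded inequalities and using (7) and (8), we obtain
$$z_v\mathsf Z+T+T^*+\mathsf P+\tfrac12\mathsf A+\sum c_u^2F_{uv}\succeq0,$$
which is (11).

Now let $\widehat B$ be the left side of (10), and let $G=\sum c_ug_u^2$. Multiply (11) on both sides by $\Gamma_R$ and sum over $R$. By (5),
$$\sum_uc_u\Bigl(c_u+\sum_{x\ne u}c_xg_x^2\Bigr)g_uB_{uv}g_u\succeq-\sum_uc_u^2\,g_uF_{uv}g_u.$$
We have $I-g_u^2=(1-\alpha_u^2)z_u$ and $z_uB_{uv}+B_{uv}z_u=2Z_{uv}+H_{uv}$. It follows that
$$\tfrac12(G\widehat B+\widehat BG)\succeq-\sum_uc_u^2\,g_u\Bigl[F_{uv}+(1-\alpha_u^2)\bigl(Z_{uv}+\tfrac12H_{uv}\bigr)\Bigr]g_u.$$
The bracket is at most $I$ on the states where $u$ and $v$ are both empty or both occupied. On the remaining states it consists of blocks $\left(\begin{smallmatrix}1&-b\\-b&2\end{smallmatrix}\right)$ with $b=(1+\alpha_u^2)/2\le1$. Their eigenvalues are at most $(3+\sqrt5)/2<8/3$.

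Evaluate the inequality at a unit eigenvector of $\widehat B$ with eigenvalue $\lambda$. This gives $\lambda\langle G\rangle\ge-\frac83\sum c_u^2$. Since $\langle G\rangle\ge\sum c_u\alpha_u^2$, inequality (10) follows. ∎

### 4.3 Estimates on a Single Edge

Fix a unit vector $\psi$ and a pair $u,v$ for which $y=-\langle U_{uv}\rangle$ is positive. Write $\zeta,p,a$ for the expectations of $Z_{uv},P_{uv},A_{uv}$, and put
$$\epsilon=1-\langle o_u+o_v\rangle=\zeta-p-a.$$
From $Z_{uv}+P_{uv}\preceq\frac12(I+U_{uv})$ we get $y+2\zeta+2p\le1$. This can be written in either of the forms
$$y+2a+4p\le1-2\epsilon,\qquad4\zeta\le1-y+2a+2\epsilon.\tag{12}$$
In particular $\epsilon<\frac12$. Define
$$\omega=\frac y{1-\epsilon}=\frac{-\langle U_{uv}\rangle}{\langle o_u\rangle+\langle o_v\rangle}.$$
Since $y\le\min(1,1-2\epsilon)$, we have $0<\omega\le1$.

For the filter with $\alpha_u=1-t$, put $\tilde y=-\langle g_uU_{uv}g_u\rangle$. We have $g_uU_{uv}g_u=\alpha_u^2Z_{uv}+\alpha_uH_{uv}+P_{uv}-A_{uv}$, so
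$$\tilde y=(1-t)y+t\epsilon+2ta-t^2\zeta,\qquad-\langle g_uB_{uv}g_u\rangle=\tilde y-\tfrac32a.\tag{13}$$
These values do not depend on which endpoint is filtered.

**Lemma 3.** *There are $t\in[0,1]$ and $c>0$ such that*
$$\tilde y+c\,(\tilde y-\tfrac32a)\ge\omega+\frac{c^2}{23},\qquad c\,(1-t)^2\ge0.66\,\omega.$$

*Proof.* Suppose first that $\omega\le\frac12$. Take
$$t=\frac{2\omega}{2+\omega},\qquad c=\frac{4\omega(4+\omega)}{\Delta},\qquad\Delta=(6+\omega)(2-\omega).$$
Then $1+c=3(2+\omega)^2/\Delta$. Insert the second form of (12) into (13), and use $y+\omega\epsilon=\omega$. This gives
$$\tilde y\ge\frac{4\omega-\omega^2+2\omega(4+\omega)a}{(2+\omega)^2}.$$
The terms in $a$ now cancel, and
$$(1+c)\tilde y-\tfrac32ca\ge\frac{3(4\omega-\omega^2)}\Delta=\omega+\frac{\omega^2(1+\omega)}\Delta.$$
The last fraction is at least $c^2/23$ exactly when $20+56\omega-131\omega^2-23\omega^3\ge0$. This polynomial is concave on $[0,\frac12]$ and positive at both endpoints. Moreover,
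$$\frac{c(1-t)^2}\omega=\frac{4(4+\omega)(2-\omega)}{(6+\omega)(2+\omega)^2}$$
decreases in $\omega$ and equals $216/325>0.66$ at $\omega=\frac12$.

Suppose next that $\omega>\frac12$. Take $t=0$ and $c=\frac23$, so the second inequality is clear. By (12), $\epsilon<\frac13$ and $a\le\frac12(1-y)-\epsilon$. Therefore
$$\tfrac53y-a-\omega\ \ge\ \tfrac76\omega-\tfrac12+\epsilon\bigl(1-\tfrac{13}6\omega\bigr)\ \ge\ \tfrac49\omega-\tfrac16\ >\ \tfrac1{18}\ >\ \tfrac{c^2}{23}.\qquad∎$$

**Lemma 4.** *There is $t\in[0,1]$ such that*
$$\omega\le\tilde y+\frac2{3+\epsilon}\bigl(\tilde y-\tfrac32a\bigr)_+ .$$

*Proof.* If $\epsilon\le0$, take $t=0$. Otherwise put
$$s=1-2\epsilon,\qquad t=\min(3\epsilon,\tfrac29),\qquad\theta_0=\frac{(1-\epsilon)(1-t)(s+t\epsilon)}s,\qquad\theta=\min(1,\theta_0).$$
It suffices to prove
$$\tilde y-\tfrac32(1-\theta)a-\theta\omega\ge0\qquad\text{and}\qquad\theta\ge\frac{3+\epsilon}{5+\epsilon}.\tag{14}$$
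Indeed, the first inequality says that $\omega\le\tilde y+(\theta^{-1}-1)(\tilde y-\frac32a)$, and the second gives $0\le\theta^{-1}-1\le2/(3+\epsilon)$.

Substituting $\zeta=\epsilon+p+a$ in (13) gives
$$\tilde y=(1-t)(y+t\epsilon)+(2t-t^2)a-t^2p.$$
For fixed $\epsilon$, the first expression in (14) is affine in $(y,a,p)$. By (12), we only need to check it at the four vertices of the simplex $y,a,p\ge0$, $y+2a+4p\le s$.

- At the origin, its value is $t(1-t)\epsilon\ge0$.
- At $p=s/4$, its value is $\frac t4(4\epsilon-t-2t\epsilon)\ge0$.
- At $y=s$, its value is $s(\theta_0-\theta)/(1-\epsilon)\ge0$.
- At $a=s/2$, its value is $t(1-\epsilon)-\frac12t^2-\frac34s(1-\theta)$.

The last value is nonnegative if $\theta=1$. If $\theta=\theta_0$ and $t=3\epsilon$, then $\epsilon\le\frac2{27}$ and the value is $\frac34\epsilon^2(4-18\epsilon+9\epsilon^2)>0$. If $\theta=\theta_0$ and $t=\frac29$, the value is $(10-111\epsilon+336\epsilon^2)/324$, which is positive because the discriminant is negative.

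It remains to prove the second inequality in (14), and it is enough to do so for $\theta_0$. If $\epsilon\le\frac2{27}$, then $\theta_0\ge\frac{25}{27}\cdot\frac79>\frac23$, which suffices. If $t=\frac29$, then
$$81s\bigl[(5+\epsilon)\theta_0-(3+\epsilon)\bigr]=(72-419\epsilon+619\epsilon^2)+12\epsilon(1-3\epsilon)^2+4\epsilon^3.$$
The quadratic has negative discriminant, so the right side is positive. ∎

### 4.4 Proof of the Upper Bounds

Let $\psi\in M^n$ be a unit vector, and put $k=N-n_1=\sum_v\langle o_v\rangle$. Let $\mathcal E^-$ be the set of pairs $e=uv$ with $y_e=-\langle U_{uv}\rangle>0$. Let $\mathcal N(v)$ be the set of neighbours of $v$ in $\mathcal E^-$. Since
$$\langle L\rangle\le W+w_{\max}\sum_{e\in\mathcal E^-}y_e,$$
it suffices to bound the last sum.

**The bound $C_K\le K$.** Choose a filter for each $e\in\mathcal E^-$ by Lemma 4, and put $r_e=(\tilde y_e-\frac32a_e)_+$. Apply (6) to $\mathcal N(v)$, and apply (9) to the neighbours with $r_{uv}>0$. This gives
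$$\sum_{u\in\mathcal N(v)}\tilde y_{uv}\le K-1,\qquad\sum_{u\in\mathcal N(v)}r_{uv}\le2-\langle o_v\rangle.$$
The function $\varphi(x)=x/(2-x)$ is convex on $[0,1]$, so for $e=uv$,
$$\varphi(\langle o_u\rangle)+\varphi(\langle o_v\rangle)\ge\frac{2(1-\epsilon_e)}{3+\epsilon_e}.$$
Multiplying the inequality of Lemma 4 by $1-\epsilon_e$ therefore gives
$$y_e\le\bigl(\langle o_u\rangle+\langle o_v\rangle\bigr)\tilde y_e+\bigl(\varphi(\langle o_u\rangle)+\varphi(\langle o_v\rangle)\bigr)r_e.$$
Summing over $\mathcal E^-$ and collecting terms by vertex, we obtain $\sum y_e\le(K-1)k+k$.

**The bound $C_K\le K-1$ for $K\ge100$.** We claim that every vertex $v$ satisfies
$$\Omega_v:=\sum_{u\in\mathcal N(v)}\frac{-\langle U_{uv}\rangle}{\langle o_u\rangle+\langle o_v\rangle}\le K-1.\tag{15}$$
Suppose instead that $\Omega_v>K-1\ge99$. Choose $t_u$ and $c_u$ for each $u\in\mathcal N(v)$ by Lemma 3, and add the resulting inequalities. By (6), (10) and (13),
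$$\Omega_v+\frac1{23}\sum c_u^2\le K-1+\frac8{3\cdot0.66\,\Omega_v}\sum c_u^2.$$
Since $8/(3\cdot0.66\cdot99)<1/23$, this forces $\Omega_v\le K-1$, a contradiction. So (15) holds, and
$$\sum_{e\in\mathcal E^-}y_e=\sum_v\langle o_v\rangle\,\Omega_v\le(K-1)k.\qquad∎$$

### 4.5 Topologies with Several Scales

The lower bound uses the large spin limit of Holstein and Primakoff [15]. We state the construction in a form that also serves in Section 5.3.

A *pattern* is a finite simple graph with edges numbered $1,\dots,m$, together with a unit vector $\phi_i\in\mathbb R^K$ and a mass $\sigma_i>0$ at each vertex. For an edge $ij$, let $\gamma_{ij}$ be the distance from $\phi_j$ to the span of those $\phi_{j'}$ for which $ij'$ is an earlier edge. We require, for every edge, that
$$\phi_i\perp\phi_j\qquad\text{and}\qquad\tau_{ij}:=\sigma_j\gamma_{ij}^2=\sigma_i\gamma_{ji}^2>0.$$
Let $\widehat n_a$ be the operator that counts the factors equal to $e_a$.

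**Lemma 5.** *For every pattern and every $\delta>0$, there are an unweighted graph with edge set $\mathcal E$, a unit vector $\psi$ and a number $s>0$ such that*
$$-\frac1s\sum_{uv\in\mathcal E}\langle U_{uv}\rangle\ge\sum_{ij}\tau_{ij}-\delta,\qquad\Bigl|\frac{\langle\widehat n_a\rangle}s-\sum_i\sigma_i\langle e_a,\phi_i\rangle^2\Bigr|\le\delta\quad(1\le a\le K).$$
*The sum of the $\tau_{ij}$ is over the edges of the pattern.*

*Proof.* **The graph.** Fix integers $M$ and $\ell$. For each vertex $i$ of the pattern and each word $x\in\{1,\dots,M\}^m$, take a block $(i,x)$ of $\lfloor\sigma_i\ell\rfloor$ vertices. If $ij$ is edge number $p$, join the blocks $(i,x)$ and $(j,x')$ completely whenever $x$ and $x'$ have the same first $p$ letters. Put $s=\ell M^m$.

**The limit $\ell\to\infty$.** We use states that are symmetric within each block. Let $b_X(f)$ be the bosonic annihilation operator of the vector $f$ in block $X$. The sum of all swaps between two blocks $X$ and $Y$ equals $E^*E-|X|$, where
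$$E=\sum_fb_Y(f)^*b_X(f)$$
and $f$ runs over any orthonormal basis of $\mathbb C^K$.

For a block $X$ of type $i$, discard the occupation number of $\phi_i$. This identifies its symmetric tensors with the part of the Fock space over $\phi_i^\perp$ that has at most $|X|$ particles. Thus a fixed unit vector $\xi$ with boundedly many particles in the product of these Fock spaces defines a state $\psi$ for all large $\ell$.

On such vectors, $\ell^{-1/2}b_X(\phi_i)$ and its adjoint converge to $\sqrt{\sigma_i}\,I$. The operators $b_X(f)$ with $f\perp\phi_i$ do not depend on $\ell$. In particular, $\langle\widehat n_a\rangle/s$ has the stated limit.

Let $X$ and $Y$ be joined blocks of types $i$ and $j$, and choose a basis containing $\phi_i$ and $\phi_j$. Then $\ell^{-1/2}E$ converges to $\sqrt{\sigma_j}\,b_X(\phi_j)+\sqrt{\sigma_i}\,b_Y(\phi_i)^*$. So the expected sum of swaps between $X$ and $Y$, divided by $\ell$, converges to
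$$\sigma_j\|b_X(\phi_j)\xi\|^2+\sigma_i\|b_Y(\phi_i)\xi\|^2+2\sqrt{\sigma_i\sigma_j}\,\mathrm{Re}\langle\xi,b_X(\phi_j)b_Y(\phi_i)\xi\rangle.\tag{16}$$

**The vector $\xi$.** At each vertex $i$ of the pattern, apply the Gram–Schmidt process to the neighbouring vectors $\phi_j$, in the order of the edges. This gives orthonormal vectors $f_{ij}\perp\phi_i$ with $\langle\phi_j,f_{ij}\rangle=\gamma_{ij}$. Also, $\phi_j\perp f_{ij'}$ for every later edge $ij'$.

For edge number $p$, say $ij$, and each prefix of length $p$, define
$$\beta=M^{-(m-p)/2}\sum_xb_{(i,x)}(f_{ij}),\qquad\beta'=M^{-(m-p)/2}\sum_xb_{(j,x)}(f_{ji}),$$
where $x$ runs over the words with that prefix. All these modes, taken over all edges and prefixes, are orthonormal.

In the two-mode squeezed state $\sqrt{1-\kappa^2}\sum_{r\ge0}(-\kappa)^r|r,r\rangle$, the operator
$$\beta^*\beta+\beta'^*\beta'+\beta\beta'+\beta^*\beta'^*$$
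has expectation $-2\kappa/(1+\kappa)$. Given $\delta'>0$, take $\kappa<1$ close to $1$, truncate the series and normalize, so that this expectation is at most $-1+\delta'$. Let $\nu$ be the resulting mean of $\beta^*\beta$. Define $\xi$ by putting every pair $(\beta,\beta')$ in this state and all other modes in the vacuum.

Fix edge number $p$ and a prefix, and sum (16) over the corresponding pairs of blocks. There are $M^{m-p}$ blocks on each side. The only correlations between distinct modes in (16) are those within a pair $(\beta,\beta')$. A mode of an earlier edge $p'<p$ is spread over $M^{m-p'}$ blocks, so it places $\nu M^{p'-p}\le\nu/M$ particles in these blocks on average. The sum therefore equals
$$M^{m-p}\Bigl[\tau_{ij}\bigl\langle\beta^*\beta+\beta'^*\beta'+\beta\beta'+\beta^*\beta'^*\bigr\rangle+O(\nu/M)\Bigr],$$
where the implied constant depends only on the pattern.

Sum over the $M^p$ prefixes and over the edges. The lemma follows by choosing first $\delta'$ small, then $M$ large, and then $\ell$ large. ∎

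**Proof that $C_K\ge K-1$.** Put $h=K-1$, and let $x>1$ be large. For an orthonormal basis $f_1,\dots,f_h$ of the real span of $e_1,\dots,e_h$, put
$$v_j=\sum_{i\le j}x^{j-i}f_i.$$
Choose this basis so that $v_h$ is parallel to $e_1$. Each $v_j$ has distance $1$ from the span of its predecessors. Also $v_j-x^{j-h}v_h=O(1/x)$, so each $v_j$ is within $O(1/x)$ of the line through $e_1$.

Take as the pattern a star. Its centre has vector $e_K$ and mass $1$. Its leaves $j=1,\dots,h$, in this order, have vectors $v_j/\|v_j\|$ and masses $\|v_j\|^2$. Every edge has $\tau=1$, and
$$\sum_i\sigma_i\bigl(1-\langle e_1,\phi_i\rangle^2\bigr)=1+O(x^{-2}).$$

Let $0\le C<h$. For large $x$ and small $\delta$, Lemma 5 gives a state with
$$-\sum_{uv\in\mathcal E}\langle U_{uv}\rangle>C\,\langle N-\widehat n_1\rangle.$$
All swaps commute with $\widehat n_1,\dots,\widehat n_K$, so the same inequality holds for some vector in a joint eigenspace of these operators. After reordering the colours, this eigenspace is a module $M^n$, and reordering can only increase the first part. Hence $\lambda_{\max}(L_n)>|\mathcal E|+C(N-n_1)$. This completes the proof of Theorem 1. ∎

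## 5 Optimization of the Second Largest Eigenvalue Modulus

We now consider the whole matrix $L_Q$. Recall that $D=d^2$.

### 5.1 Random Swap Channels

**Theorem 2.** *Let $N>d^2$. For all nonnegative weights with $W\le1$, the SLEM of (4) equals $1-\lambda_2(\mathcal G)$. Hence the optimal SLEM over such weights on a given topology is*
$$1-\max\{\lambda_2(\mathcal G):\ w\ge0,\ W=1\}.$$

*Proof.* Let $\mu\ne(N)$ have at most $D$ parts. Since $N>D$, we also have $\mu'\ne(N)$. The eigenvalues of $L$ on $S^{\mu'}$ are the numbers $2W-\lambda$, where $\lambda$ runs over its eigenvalues on $S^\mu$.

Applying [5] to both modules shows that each such $\lambda$ lies in $[\lambda_2(\mathcal G),\,2W-\lambda_2(\mathcal G)]$. As $W\le1$, this gives $|1-\lambda|\le1-\lambda_2(\mathcal G)$. Equality occurs for $\mu=(N-1,1)$. The second statement follows because $\lambda_2$ is homogeneous in the weights. ∎

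Thus the semidefinite program of [4] for $N=d^2+1$ gives the fastest random swap channel for every larger $N$.

The treatment of the complete graph in [4] also admits $W>1$, where (4) is no longer a mixture of swaps. In that relaxed problem, a bound $\lambda_{\max}(L_Q)\le\Lambda$ allows the weights to be multiplied by $2/(\Lambda+\lambda_2)$. The resulting SLEM is at most $(\Lambda-\lambda_2)/(\Lambda+\lambda_2)$.

We therefore study the least constant $\eta_D(N)$ such that
$$\lambda_{\max}(L_Q)\le W+\eta_D(N)\,w_{\max}$$
for all weighted graphs on $N$ vertices. It is the maximum of $\eta(\nu)$ over the partitions $\nu$ of $N$ with at most $D$ parts.

Write $N=qD+r$ with $0\le r<D$. Then
$$q\binom D2+\binom r2\ \le\ \eta_D(N)\ \le\ \frac{(D-1)N}2.\tag{17}$$
For the lower bound, take $q$ disjoint cliques of order $D$ and one of order $r$, with a tensor that is antisymmetric on each. For the upper bound, sum (2) over all vertices. The two bounds differ by $r(D-r)/2$.

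### 5.2 Networks with $N\le2d^2$

**Theorem 3.** *If $N=D+r$ with $0\le r\le D$, then $\eta_D(N)=\binom D2+\binom r2$.*

*Proof.* Only the upper bound is needed. Let $\nu$ have at most $D$ parts, and put $\mu=\nu'$ and $k=N-\mu_1$, so that $k\ge r$.

If $k>D$, then $\nu$ has fewer than $r$ parts. Summing (2) gives $\eta(\nu)\le(r-1)N/2\le\binom D2+\binom r2$.

Now let $r\le k\le D$. As in the estimates for Brouwer's inequality in [8, Section 4], we treat the edges between two tokens separately. Write
$$U_{uv}=\widetilde U_{uv}-2A_{uv},\qquad\widetilde U_{uv}=Z_{uv}+H_{uv}+o_uo_v.$$
Let $\psi\in M^\mu$ be a unit vector, and let $f(X)$ be the norm of its component with occupied set $X$. For an unweighted graph with edge set $\mathcal E$, the Cauchy–Schwarz inequality and (3) give
$$\sum_{uv\in\mathcal E}\langle I-\widetilde U_{uv}\rangle\le\sum_{\{X,X'\}:\,X\sim X'}\bigl(f(X)+f(X')\bigr)^2\le|\mathcal E|+k.$$

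For fixed $X$, the token colours form the module $M^{\hat\mu}$, where $\hat\mu=(\mu_2,\mu_3,\dots)$. On it,
$$2\sum_{u<v}A_{uv}=\binom k2I-\sum_{u<v,\ u,v\in X}U_{uv}\preceq\Bigl(\binom k2-\mathrm{ct}(\hat\mu)\Bigr)I.$$
Hence $\eta(\mu)\le k+\binom k2-\mathrm{ct}(\hat\mu)$. Since $\mathrm{ct}(\mu)=\binom{N-k}2+\mathrm{ct}(\hat\mu)-k$, identity (1) gives
$$\eta(\nu)\le\binom k2+\binom{N-k}2\le\binom D2+\binom r2.$$
The last step uses convexity in $k\in[r,D]$. ∎

### 5.3 Networks with $N>2d^2$

The lower bound in (17) is not the answer in general.

**Theorem 4.** *There are absolute constants $a\ge1$ and $\delta_0>0$ such that, for $N=qD+r$ with $q\ge2$ and $0\le r<D$,*
$$\eta_D(N)\ge q\binom D2+\binom r2+\delta_0\Bigl\lfloor\frac{\min(r,D-r)}a\Bigr\rfloor.$$

*Proof.* Put $\vartheta=3\pi/5$ and $\chi=-\cos\vartheta=(\sqrt5-1)/4$. Take as the pattern a cycle on $\mathbb Z/10\mathbb Z$, with $K=3$, unit masses, and
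$$\phi_i=(1+\chi)^{-1/2}\bigl(\cos i\vartheta,\ \sin i\vartheta,\ \sqrt\chi\bigr).$$
Adjacent vectors are orthogonal, and $\langle\phi_{i-1},\phi_{i+1}\rangle=2\chi-1$. Number the edges of one perfect matching first. These have $\tau=1$, and the other five have $\tau=4\chi(1-\chi)$. Thus
$$\sum\tau_{ij}=5+20\chi(1-\chi)>9.2,\qquad\sum_i\Bigl(\frac12+\frac32\langle e_3,\phi_i\rangle^2\Bigr)=5+\frac{15\chi}{1+\chi}<8.6.$$

Lemma 5 gives a graph on some number $N_0$ of vertices, and a state in which $-\sum_{\mathcal E}U_{uv}$ has larger expectation than $\frac12N_0+\frac32\widehat n_3$. Pass to a joint eigenspace of the $\widehat n_a$, and then to a Specht module $S^\mu$ inside it. By dominance, $\mu_3$ is at most the value of $\widehat n_3$. We obtain a partition with at most three parts for which
$$\eta(\mu)>\tfrac12(\mu_1+\mu_2)+2\mu_3.$$

Taking disjoint unions of graphs shows that $\eta(\kappa)\ge\eta(\mu)+\eta(\nu)$ whenever the Littlewood–Richardson coefficient $c^\kappa_{\mu\nu}$ is positive. This applies to $\kappa=\mu+\nu$.

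It also applies to $\nu=\mu$ and $\kappa=(a,a,b)$, where $a=\mu_1+\mu_2$ and $b=2\mu_3$. Indeed, filling the three rows of $\kappa/\mu$ with $1^{\mu_2}$, $1^{\mu_1-\mu_2}2^{\mu_2}$ and $3^{\mu_3}$ gives a Littlewood–Richardson tableau [11]. So $\eta(a,a,b)=a+2b+\delta_0$ for some $\delta_0>0$.

Let $j=\lfloor\min(r,D-r)/a\rfloor$. Then
$$(D,D,r)=j\,(a,a,b)+(r-jb)(1,1,1)+\bigl(D-r-j(a-b)\bigr)(1,1,0),$$
with nonnegative coefficients. Since $\eta(1,1,1)=3$ and $\eta(1,1)=1$, we get $\eta(D,D,r)\ge D+2r+j\delta_0$.

By (1), the conjugate partition, which has $D$ parts, satisfies
$$\eta\bigl((D,D,r)'\bigr)\ge2\binom D2+\binom r2+j\delta_0.$$
Adding $q-2$ disjoint cliques of order $D$ completes the proof. ∎

## 6 Conclusion

For partitions with at most $K$ parts, the Laplacian spectral radius of an induced graph exceeds the total weight by at most $Kw_{\max}$ per token, whatever the size and topology of the network. The best coefficient is at least $K-1$, and it equals $K-1$ for $K\ge100$. For the whole network, the worst case of the radius is determined for $d^2\le N\le2d^2$. The fastest random swap channel is given by one semidefinite program for all $N>d^2$.

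Three questions remain open: whether $C_K=K-1$ for $3\le K\le99$, the exact value of $\eta_D(N)$ for general $N>2D$, and the exact optimum on a general topology when $W>1$ is allowed.
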